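\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mN}{\mathcal{N}}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Dep}{Dep}
\DeclareMathOperator{\Span}{span}

\title[Identifying causal effects in degenerate systems]{Identifying causal effects in degenerate systems: A complete graphical criterion}
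\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When some possible causes of a response are functions of the others, the response typically has several Markov boundaries. Wang and Wang showed that the strength of an individual cause then cannot be reasonably quantified if the response mechanism is unrestricted. We determine which effects are identified when the mechanism is built from small parts. The causes may act through any finite acyclic network of unobserved mediators, with unknown structure and unknown smooth equations, provided that each equation has a bounded number of inputs. Interaction models are also covered. For generic smooth causal systems on an arbitrary graph, with or without unobserved vertices, we give a necessary and sufficient criterion: delete the equations that no part of the mechanism can reproduce, and compare two maximum flows. Effects that pass the criterion are continuous in the observed distribution on bounded classes of mechanisms, and H\"older continuous when the system is analytic.
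\begin{flushleft}
{\bf KEY WORDS:} Causal inference; Identifiability; Markov boundary; Positivity.
\end{flushleft}
\end{abstract}
\maketitle

\section{Introduction}

Much of causal inference rests on positivity, which requires each cause to vary while the others are held fixed. Many systems violate this requirement exactly. A dose may be computed from a patient's record by a formula, or many measurements may be driven by a few unobserved factors. The response then typically has several Markov boundaries (Statnikov et al., 2013). Wang \& Wang (2020) call such a system degenerate. For a variable in some but not all of these boundaries, they proved that no identifiable measure of its causal strength can be continuous, vanish whenever the variable is outside a unique Markov boundary, and obey a natural positive lower bound whenever it is inside.

The obstruction is easy to see when a dose is $X_0=f(X_1,X_2,X_3)$ and the mean response is $m(X_0,\ldots,X_3)$. Adding a multiple of $x_0-f(x_1,x_2,x_3)$ to $m$ changes the effect of the dose and leaves the data unchanged. The new mechanism, however, contains a copy of $f$, which has three inputs. If the response is known to be produced by steps with two inputs each, this alternative is not obviously available. In a larger system the matter is less clear still, since a mechanism may invert some equations, reconstruct unobserved variables and reuse them.

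We settle this question for generic smooth systems on every graph. Theorem \ref{thm:main} in Section \ref{sec:main} gives a graphical criterion that is necessary and sufficient for the effect of a given variable to be identified. Informally, a noiseless variable is as informative as a noisy one, unless a single step of the mechanism can see all of its parents. For interaction models, the criterion says that multiplicity of Markov boundaries within the model is the only obstruction (Corollary \ref{cor:mb}). In Section \ref{sec:stable} we show that identified effects are stable, and obtain a continuous measure of causal strength.

The complete identification algorithms of Shpitser \& Pearl (2006) and Huang \& Valtorta (2006) assume positivity. Hwang et al. (2024) and Chen \& Darwiche (2024) weaken this assumption, but do not restrict mechanisms in a way that determines them off the support. In additive regression our difficulty is known as concurvity (Buja et al., 1989), and general theories of interaction models exclude it by assumption (Stone, 1994; Il Idrissi et al., 2023). Extrapolation results exist for special designs, such as discrete or pairwise Gaussian covariates (Dong \& Ma, 2023) and unions of coordinate axes (\v{S}ola et al., 2026).

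The closest mathematical results are classical. A general planar web has no abelian relation (Blaschke \& Bol, 1938; Pereira \& Pirio, 2015). This is our criterion for additive mechanisms when every covariate is a function of the same two factors. Counting Taylor coefficients, as in Hilbert's thirteenth problem, shows that a general function is not a smooth superposition of functions of fewer variables (see Vitushkin \& Henkin, 1967). Counting does not suffice on a general graph, where the unknown functions may have more arguments than any equation of the system. We use derivations of the coefficient field instead, a device borrowed from Ax (1971).

\section{Background}

\subsection{Set-up}

Consider a causal directed acyclic graph (DAG) on real random variables $W_v$, $v\in\mV$, some of which may be unobserved. Each variable is either \emph{noisy}, meaning that it has a density given its parents, or \emph{noiseless}, meaning that it has at least one parent and
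\[
W_v=f_v(W_{\Pa(v)})
\]
for a smooth, that is $C^\infty$, function $f_v$. Let $\Gamma$ be the graph obtained by deleting all arrows into noisy variables. Its sources are the noisy variables, which we collect in $Z\in\R^d$. We assume only that the density of $Z$ is positive on an open set $U$ and zero elsewhere. The equations give $W=w(Z)$ for a smooth map $w$.

The response $Y$ is not a vertex of $\Gamma$. Its possible causes $X=(W_j)_{j\in\mS}=x(Z)$ are observed. We call $m(x)=E\{Y\mid \mathrm{do}(X=x)\}$ the \emph{mechanism}, and assume that $Y$ has no hidden confounding, so that $E(Y\mid X)=m(X)$. The \emph{effect} of $X_i$ is $\partial_i m$, the rate at which the response changes when the other causes are held fixed. The data determine a smooth mechanism only on $x(U)$, which may have dimension much smaller than $|\mS|$.

\begin{definition}
The effect of $X_i$ is identifiable in a class $\mM$ of smooth mechanisms if, for every nonempty open $U$, any two members of $\mM$ that agree on $x(U)$ have the same $i$th partial derivative on $x(U)$.
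\end{definition}

\subsection{Mechanisms}

Fix a family $\mD$ of subsets of $\mS$ and an integer $k\ge 0$.

\begin{definition}
\label{def:net}
A network is a finite sequence of functions on $\R^{\mS}$, called terms, each of which is
\begin{enumerate}
\item[(a)] a coordinate $x_j$, or the sum or product of two earlier terms;
\item[(b)] $g(x_D)$, with $D\in\mD$ and $g$ smooth; or
\item[(c)] $g(u_1,\ldots,u_q)$, with $0\le q\le k$, earlier terms $u_1,\ldots,u_q$, and $g$ smooth.
\end{enumerate}
The functions $g$ are the gates, and a gate with $q=0$ is a constant. The architecture is the wiring of the network, without the choice of gates. The set of all terms of all networks is denoted by $\mM(\mD,k)$.
\end{definition}

The choice $\mD=\{\mS\}$ allows every smooth mechanism. The class $\mM(\emptyset,k)$ contains the mechanisms produced by any finite DAG of unobserved noiseless mediators of in-degree at most $k$, with $Y$ subject to the same bound. It also allows random mediators with finitely many states, each having at most $k$ continuous parents and any number of discrete ones, because summing over the states gives a sum of products. Even $\mM(\emptyset,1)$ contains all feedforward neural networks with unknown smooth activations. When $\mD$ contains the singletons, we also consider the interaction model
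\[
\mL(\mD)=\Big\{\sum_{D\in\mD}g_D(x_D): g_D\text{ smooth}\Big\}\subseteq\mM(\mD,0).
\]
All these classes are vector spaces.

\subsection{Generic systems}

The following condition plays the role that faithfulness plays in causal discovery. It concerns only the noiseless equations. The mechanism of $Y$ may be chosen adversarially.

\begin{definition}
A point $z\in\R^d$ is generic if the numbers $(\partial^\alpha f_v)(w_{\Pa(v)}(z))$, for all noiseless $v$ and all $|\alpha|\ge1$, are algebraically independent over $\Q$. The system is generic if its generic points are dense.
\end{definition}

\begin{lemma}
\label{lem:generic}
Let the $f_v$ be independent random smooth functions. Suppose that at each point, and for each $r$, the derivatives of $f_v$ of orders $1,\ldots,r$ have a joint density. Then the system is generic almost surely.
\end{lemma}

For example, any system becomes generic when arbitrarily small independent Gaussian processes with squared exponential covariance are added to its equations. The perturbed equations are still noiseless.

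\subsection{Paths, closure and Markov boundaries}

For $A\subseteq\mV$, let $\rho(A)$ be the largest number of vertex-disjoint directed paths from the sources of $\Gamma$ to $A$, allowing paths of length zero. It is the value of a maximum flow. Put
\[
\cl(A)=\{v:\rho(A\cup\{v\})=\rho(A)\},
\]
and call $A$ closed if $\cl(A)=A$. The next lemma collects known facts about this rank function (Mason, 1972; Lindstr\"om, 1973). We write $e_v$ for the unit vectors indexed by $\mV$.

\begin{lemma}
\label{lem:paths}
Give the arrows of a DAG weights $\lambda_{pv}$ in a field of characteristic zero. Attach linearly independent vectors $y_v$ to the sources, and for every other vertex put
\[
y_v=\sum_{p\in\Pa(v)}\lambda_{pv}y_p,\qquad r_v=e_v-\sum_{p\in\Pa(v)}\lambda_{pv}e_p .
\]
Let $\Dep(A)$ be the space of vectors $c$ supported in $A$ with $\sum_vc_vy_v=0$. Then $(y_v)_{v\in A}$ has rank at most $\rho(A)$. If the weights are algebraically independent over $\Q$, then (i) this rank equals $\rho(A)$; (ii) for closed $A$, the vectors $r_v$ with $\Pa(v)\subseteq A$ form a basis of $\Dep(A)$.
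\end{lemma}

We use the lemma with $\lambda_{pv}=\partial_pf_v$ and $y_v=dw_v$. By the rank theorem, near a generic point $W_v$ is a smooth function of $W_A$ if and only if $v\in\cl(A)$.

A Markov boundary of a variable is a minimal $M\subseteq\mS$ such that the variable is independent of $X$ given $X_M$. If $U$ is a small neighborhood of a generic point and $v\in\cl(\mS)$, the Markov boundaries of $W_v$ are therefore the minimal $M\subseteq \mS$ with $v\in\cl(M)$. We call these sets the \emph{local Markov boundaries} of $v$.

\section{Which effects can be identified in a degenerate system?}
\label{sec:main}

\subsection{Motivation}
\label{sec:example}

Take four unobserved factors and one observed variable for each pair of them:
\begin{equation}
\label{eq:k4}
X_{ab}=f_{ab}(Z_a,Z_b),\qquad 1\le a<b\le4 .
\end{equation}
Locally, any four of these six variables determine the other two. No effect is identifiable without a restriction on the mechanism.

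Two natural guesses about $\mM(\emptyset,k)$ are both wrong. One might expect identification for $k=3$, since a gate then has fewer inputs than the support has dimensions. But $Z_1$ is locally a function of $(X_{12},X_{13},X_{23})$ and also of $(X_{12},X_{14},X_{24})$, and the difference of these two functions vanishes on the support. One might instead expect failure for $k=2$, since a gate is then as large as any equation of the system. We shall see that for $k=2$ all six effects are identifiable, however many mediators there are.

\subsection{The pruned graph}

The example suggests keeping track of the variables that a mechanism can reconstruct.

\begin{definition}
Let $\mR$ be the smallest set of vertices that contains $\mS$, contains $\cl(D)$ for all $D\in\mD$, and contains $\cl(A)$ for all $A\subseteq\mR$ with $|A|\le k$. These sets $\cl(D)$ and $\cl(A)$ are called visible. Let $\mK$ be the set of noiseless $v$ such that $\Pa(v)$ is contained in a single visible set. The pruned graph $\Gamma^*$ is obtained from $\Gamma$ by deleting all arrows into vertices outside $\mK$.
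\end{definition}

Vertices that lose their arrows become sources of $\Gamma^*$. We write $\rho^*$ for the rank function of $\Gamma^*$. Since each closure needs to be computed only once, $\Gamma^*$ can be found with $O\{|\mV|(|\mD|+|\mV|^k)\}$ maximum flow computations. By Lemma \ref{lem:paths}(ii), for algebraically independent weights,
\begin{equation}
\label{eq:span}
\Span\{r_v:v\in\mK\}=\sum_{\Phi\text{ visible}}\Dep(\Phi).
\end{equation}

\subsection{A complete criterion}

Our main result is as follows.

\begin{theorem}
\label{thm:main}
Suppose that the system is generic, and let $\mM=\mM(\mD,k)$.
\begin{enumerate}
\item[(i)] The effect of $X_i$ is identifiable in $\mM$ if and only if
\begin{equation}
\label{eq:crit}
\rho^*(\mS\setminus\{i\})<\rho^*(\mS).
\end{equation}
\item[(ii)] Let $z_0$ be a generic point. As $F$ ranges over the members of $\mM$ for which $F\circ x$ vanishes near $z_0$, the gradient $\nabla F(x(z_0))$ ranges over exactly
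\[
\mN=\Span\{r_v(z_0):v\in\mK\}\cap\R^{\mS},
\]
a space of dimension $|\mS|-\rho^*(\mS)$.
\end{enumerate}
Both statements also hold for $\mM=\mL(\mD)$, with $\Gamma^*$ computed for $k=0$.
\end{theorem}

Condition \eqref{eq:crit} says that $X_i$ would not be determined by the other possible causes if every vertex outside $\mK$ were given its own noise. If it fails and $U$ is a small neighborhood of a generic point $z_0$, the mechanisms $m+tF$ all fit the data and give the effect at $x(z_0)$ every real value.

In \eqref{eq:k4}, every set of at most two observed variables is closed. For $k=2$ we get $\mR=\mS$ and $\mK=\emptyset$, so all effects are identifiable. For $k=3$ we get $\Gamma^*=\Gamma$, and none is. Now add two more observed variables with parents $Z_1,Z_2$. In the model with pairwise interactions, the three variables with these parents have unidentifiable effects, while the other five effects are identifiable. In $\mM(\emptyset,2)$ no effect is identifiable, because a network can recover $Z_1$ and $Z_2$ and then use them to recover $Z_3$ and $Z_4$.

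For interaction models the criterion gives a converse to the message of Wang \& Wang (2020).

\begin{corollary}
\label{cor:mb}
Let $\mD$ contain the singletons and be closed under taking subsets. In a generic system, all effects are identifiable in $\mL(\mD)$ if and only if no vertex of $\Gamma$, observed or not, has two local Markov boundaries that belong to $\mD$.
\end{corollary}

The idea behind Theorem \ref{thm:main} is that an identity $F\circ x=0$ in a generic system survives every infinitesimal change of $f_v$, provided that the gates of $F$ may change as well. Changing $f_v$ amounts to a soft intervention on $v$, whose size can depend arbitrarily on $W_{\Pa(v)}$. Only a gate that sees all of $\Pa(v)$ can compensate for it.

To make this precise we pass to Taylor series. Let $\K$ be a field of characteristic zero, and let $\F$ be the fraction field of $\K[[z_1,\ldots,z_d]]$. A \emph{formal system} consists of power series $f_v$ over $\K$ with zero constant terms, whose other coefficients are algebraically independent over $\Q$. It defines series $w_v\in\K[[z]]$. The weights $\partial_pf_v(w)$ have algebraically independent constant terms, so Lemma \ref{lem:paths} applies over $\F$. A \emph{formal network} is a sequence in $\K[[x]]$ built as in Definition \ref{def:net}, where a gate is a power series applied to $u-u(0)$. After translating $z_0$ and $w(z_0)$ to the origin, the Taylor series at a generic point are of this form with $\K=\R$.

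A derivation of $\K$ is an additive map $\delta:\K\to\K$ with $\delta(ab)=a\,\delta b+b\,\delta a$. It acts on power series coefficient by coefficient, and so extends to a derivation of $\F$ that commutes with each $\partial/\partial z_s$. For $c\in\F^{\mV}$ write $c\cdot\delta w=\sum_vc_v\,\delta w_v$.

\begin{lemma}[Rigidity]
\label{lem:rigid}
In a formal system, let $\Omega_1,\ldots,\Omega_n$ be subspaces of the space $\F^d$ of differentials, and put
\[
\Phi_l=\{v:dw_v\in\Omega_l\},\qquad \F_l=\{\varphi\in\F:d\varphi\in\Omega_l\}.
\]
Let $c\in\Dep(\mV)$ and $b_1,\ldots,b_n\in\F$. If $c\cdot\delta w\in\sum_lb_l\F_l$ for every derivation $\delta$ of $\K$, then $c\in\sum_l\Dep(\Phi_l)$.
\end{lemma}

Applying this lemma to one gate after another shows that the inputs of a gate always determine a visible set. This gives the following result.

\begin{proposition}
\label{prop:formal}
If a term $F$ of a formal network satisfies $F(w)=0$ in a formal system, then $\nabla F(w)=\sum_{v\in\mK}a_vr_v$ for some $a_v\in\K[[z]]$.
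\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with (ii). If $F\circ x$ vanishes near $z_0$, apply Proposition \ref{prop:formal} to the Taylor series at $z_0$ and take constant terms. This gives $\nabla F(x(z_0))\in\mN$.

For the reverse inclusion, recall that if $(dw_b(z_0))_{b\in B}$ is linearly independent and $v\in\cl(B)$, then $w_v=h_{v,B}(w_B)$ near $z_0$ for a smooth function $h_{v,B}$, which we may take to be globally defined. Following the construction of $\mR$, we therefore obtain for each $v\in\mR$ a function $H_v\in\mM$ with $H_v\circ x=w_v$ near $z_0$. We take $H_j=x_j$ for $j\in\mS$. The linear map $J:\R^{\mR}\to\R^{\mS}$ given by $Je_v=\nabla H_v(x(z_0))$ is then the identity on $\R^{\mS}$.

Let $\Phi$ be a visible set $\cl(D)$ or $\cl(A)$, and choose a maximal subset $B$ of $D$ or $A$ with linearly independent differentials. For $v\in\Phi\setminus B$, the function $H_v-h_{v,B}(H_B)$ belongs to $\mM$ and vanishes at $x(z)$ for $z$ near $z_0$. Its gradient at $x(z_0)$ is
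\[
J\Big(e_v-\sum_{b\in B}\partial_bh_{v,B}\,e_b\Big).
\]
The vectors in parentheses form a basis of $\Dep(\Phi)$. By \eqref{eq:span}, linear combinations of these functions attain the gradient $Jc=c$ for every $c\in\mN$. When $k=0$ and $\mD$ contains the singletons, all these functions lie in $\mL(\mD)$.

By Lemma \ref{lem:paths} applied to $\Gamma^*$, the space $\mN$ is the space $\Dep(\mS)$ of that graph. This gives its dimension, and shows that \eqref{eq:crit} holds exactly when $c_i=0$ for all $c\in\mN$.

Now we prove (i). If \eqref{eq:crit} holds and $F=m-m'$ vanishes on $x(U)$, then $(\partial_iF)\circ x$ vanishes at the generic points of $U$, and hence on $U$. If \eqref{eq:crit} fails, (ii) provides $F\in\mM$ such that $F\circ x$ vanishes near $z_0$ and $\partial_iF(x(z_0))\ne0$.
\end{proof}

\begin{remark}
The class $\mM(\mD,k)$ is closed under partial differentiation. Repeating the argument identifies the derivatives of all orders in the coordinates that satisfy \eqref{eq:crit}. Among real analytic mechanisms, $m(x+t)$ is thus identified for every $x\in x(U)$ and every $t$ supported on these coordinates. If all coordinates satisfy \eqref{eq:crit}, the whole mechanism is identified, and with it the true causes of $Y$.
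\end{remark}

\begin{remark}
Genericity, smoothness and acyclicity are all needed. The identity cohort $=$ period $-$ age is not generic, and it leaves a linear trend unidentified in an additive model although \eqref{eq:crit} holds. With merely continuous gates and $k=1$, networks represent every continuous function on a cube (Kolmogorov, 1957). Finally, a feedback loop of three gates with two inputs each can locally recover $Z_1$ from either triple in Section \ref{sec:example}. The last example also shows why the number of gates and their numbers of inputs cannot decide identifiability.
\end{remark}

\section{Stability of identified effects}
\label{sec:stable}

Wang \& Wang (2020) ask that a measure of causal strength be continuous as well as identifiable. Some bound on the mechanism is needed for this, since $\mM(\mD,k)$ contains all polynomials. It is enough to fix the architecture and bound finitely many derivatives of the gates. Write $\|F\|^2=E\{F(X)^2\}$.

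\begin{theorem}
\label{thm:stable}
Suppose that the system is generic, \eqref{eq:crit} holds, $U$ is bounded and convex, and the density of $Z$ is bounded away from zero on $U$. For each architecture there is an integer $r$ with the following property. For each $C_0$ there is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that
\[
\sup_{x(U)}|\partial_im-\partial_im'|\le\omega(\|m-m'\|)
\]
whenever $m$ and $m'$ have this architecture and all derivatives of their gates of orders $0,\ldots,r+1$ are bounded by $C_0$. If the $f_v$ are real analytic, one can take $\omega(t)=Ct^\kappa$ with $\kappa>0$.
\end{theorem}

In an analytic system, any estimator from this class that predicts $m(X)$ at a polynomial rate therefore estimates the effect of $X_i$ at a polynomial rate. The estimator need not know $\Gamma$ or the $f_v$. The theorem also yields a measure of causal strength,
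\[
s_i=E[\{\partial_im(X)\}^2],
\]
which is zero exactly when the effect of $X_i$ vanishes on the support.

\begin{corollary}
\label{cor:tv}
In the setting of Theorem \ref{thm:stable}, let $\mathfrak p$ be the law of $(X,Y)$, with mechanism $m$. Let $\mathfrak p'$ be any other law with regression function $m'$ in the same class, and let $s_i'$ be its strength. If both laws are supported in a fixed bounded set and their total variation distance is $\epsilon$, then $|s_i-s_i'|\le C\omega(C\epsilon^{1/2})+C\epsilon$.
\end{corollary}

\begin{remark}
There is no conflict with the impossibility theorem. Its proof perturbs the law so that a chosen Markov boundary $M$ becomes unique, while the regression function becomes a function of $x_M$ that agrees with $m$ on the original support. If $M$ omits a variable with a nonzero identifiable effect, Theorem \ref{thm:main} shows that no such function belongs to $\mM(\mD,k)$.
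\end{remark}

In interaction models, averaged effects even admit bounded weights, much as they do under positivity.

\begin{proposition}
\label{prop:weights}
Suppose that the system is generic, \eqref{eq:crit} holds with $k=0$, and the density of $Z$ is bounded away from zero on $U$. There is a dense open set $U_1\subseteq U$ such that, for each smooth $\chi$ with compact support in $U_1$, some bounded function $\psi$ satisfies
\[
\int\chi(z)\,\partial_im(x(z))\,dz=E\{\psi(X)Y\}\qquad\text{for all } m\in\mL(\mD).
\]
\end{proposition}

When the system generating $X$ is known, a sample mean thus estimates these averages without bias at the parametric rate.

\begin{remark}
Our proofs give no explicit values of $r$, $\kappa$ or the constants, which may be poor for large or nearly linear systems. The negative half of Theorem \ref{thm:main} is local: on a particular large $U$, the functions $h_{v,B}$ may fail to fit together. Hidden confounding of $Y$ and mediators with continuous noise are not covered.
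\end{remark}

\section*{Supplementary material}

The remaining proofs are collected here.

\setcounter{equation}{0}
\setcounter{subsection}{0}
\setcounter{lemma}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proof of Lemma \ref{lem:generic}}

Fix $z$ and $r$, and reveal the $f_v$ in a topological order. The point $w_{\Pa(v)}(z)$ depends only on earlier functions. Given these, the derivatives of $f_v$ of orders $1,\ldots,r$ at that point have a density. The derivatives of all the $f_v$ therefore have a joint density, and almost surely avoid the zero set of any given nonzero polynomial. There are only countably many rational polynomials and rational points $z$.

\subsection{Proof of Lemma \ref{lem:paths}}

Express the $y_v$ in the basis attached to the sources. By the lemma of Lindstr\"om (1973), the minor for a set $B$ of sources and a set $A'$ of the same size is a signed sum, over all systems of vertex-disjoint paths from $B$ to $A'$, of the products of their weights. Distinct systems give distinct monomials. This proves the upper bound and (i). In particular, for algebraically independent weights $\cl(A)$ consists of the $v$ with $y_v\in\Span\{y_a:a\in A\}$.

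For (ii), let $A$ be closed. By Menger's theorem, some set $B$ of $\rho(A)$ vertices meets every path from a source to $A$. Let $A'$ consist of all $v$ such that every path from a source to $v$ meets $B$. Then $A\cup B\subseteq A'$ and $\rho(A')\le\rho(A)$, so $A'=A$. Each $v\in A\setminus B$ is therefore not a source, and has all its parents in $A$. Hence at least $|A|-\rho(A)=\dim\Dep(A)$ of the vectors $r_v$ have $\Pa(v)\subseteq A$. All such vectors lie in $\Dep(A)$ because $A$ is closed. They are linearly independent, being unitriangular in a topological order.

\subsection{Proof of Lemma \ref{lem:rigid}}

Let $\A=\F[\partial_1,\ldots,\partial_d]$ be the ring of linear differential operators over $\F$, and let $\A_t$ consist of those of order at most $t$. Write $\sigma(L)\in\F[\zeta_1,\ldots,\zeta_d]$ for the principal symbol of $L$. The following is a special case of a standard fact about characteristic varieties (Bj\"ork, 1979). We include its proof.

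\begin{lemma}
\label{lem:ore}
If $T_1,\ldots,T_n\in\A$ have order one, there is $L\in\bigcap_l\A T_l$ whose principal symbol is a power of $\prod_l\sigma(T_l)$.
\end{lemma}

\begin{proof}
Let $N=\bigoplus_l\A/\A T_l$. Let $N_t$ be the image of $\bigoplus_l\A_t$, and put $e=(1,\ldots,1)\in N_0$ and $\Pi=T_1\cdots T_n$. Operators commute up to terms of lower order, so in the $l$th summand the factor $T_l$ can be moved to the far right. Hence $\Pi N_t\subseteq N_{t+n-1}$.

The graded module $\bigoplus_tN_t/N_{t-1}$ is finitely generated over the Noetherian ring $\F[\zeta]$. So is its submodule $\bigoplus_t(\A e\cap N_t)/(\A e\cap N_{t-1})$. Represent finitely many homogeneous generators of the latter by elements $Q_je$, and let $q$ bound the orders of the $Q_j$. Subtracting multiples of these elements and using induction on $t$ gives $\A e\cap N_t\subseteq\A_{t+q}\,e$.

Now $\Pi^{q+1}e\in N_{(q+1)(n-1)}$. Thus $\Pi^{q+1}e=Qe$ for some $Q$ of order at most $(q+1)n-1$. The operator $L=\Pi^{q+1}-Q$ annihilates $e$ and has principal symbol $\sigma(\Pi)^{q+1}$.
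\end{proof}

We turn to Lemma \ref{lem:rigid}. By Lemma \ref{lem:paths}, $c=\sum_va_vr_v$ with $a_v\in\F$. Each $\Phi_l$ is closed, so $r_v\in\Dep(\Phi_l)$ when $\Pa(v)\subseteq\Phi_l$. It remains to prove that $a_v=0$ when $\Pa(v)$ is contained in no $\Phi_l$.

Fix such a $v$. A vector space over $\Q$ is not a finite union of proper subspaces, so some rational linear combination $h=\sum_{p\in\Pa(v)}t_pw_p$ satisfies $dh\neq 0$ and $dh\notin\Omega_l$ for every $l$.

Applying a derivation $\delta$ to the equation of any noiseless $v'$ gives
\[
r_{v'}\cdot\delta w=(\delta f_{v'})(w_{\Pa(v')}).
\]
In characteristic zero, any assignment of values on an algebraically independent family extends to a derivation of $\K$ (Lang, 2002, Chapter VIII, \S5). For each integer $s\ge1$ we may thus choose $\delta$ so that $\delta f_v$ is the $s$th power of the linear form with coefficients $t_p$, and $\delta f_{v'}=0$ for $v'\ne v$. The hypothesis becomes
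\begin{equation}
\label{eq:powers}
a_vh^s\in\sum_lb_l\F_l\qquad(s=1,2,\ldots).
\end{equation}

Discard the terms with $b_l=0$. If none remains, then $a_v=0$. Otherwise choose vector fields $\xi_l$ over $\F$ that annihilate $\Omega_l$ and satisfy $\xi_lh=1$. The operator $T_l=\xi_l\circ b_l^{-1}$ annihilates $b_l\F_l$, and $\sigma(T_l)(dh)\ne0$. Take $L$ from Lemma \ref{lem:ore}, and let $\ell$ be its order. Then $\sigma(L)(dh)\ne0$, and $L(a_vh^s)=0$ for all $s\geq1$ by \eqref{eq:powers}. But $h^{-s}L(a_vh^s)$ is a polynomial in $s$ over $\F$, in which $s^\ell$ has coefficient $a_vh^{-\ell}\sigma(L)(dh)$. Hence $a_v=0$.

\subsection{Proof of Proposition \ref{prop:formal}}

We evaluate all terms and their gradients at $x=w_{\mS}$, and regard gradients as vectors in $\F^{\mV}$ supported in $\mS$. Thus $du=\nabla u\cdot dw$ for each term $u$. Number the gates in their order of appearance. Let $\Omega_l$ be the span of the differentials of the inputs of gate $l$, and define $\Phi_l$ and $\F_l$ as in Lemma \ref{lem:rigid}.

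\emph{Step 1: a chain rule.} If gate $l$ is $g$ and its inputs are $u=(u_1,\ldots,u_q)$, then
\[
\delta\{g(u-u(0))\}=\sum_a(\partial_ag)(u-u(0))\,\delta u_a+\eta_l(\delta),
\]
where $\eta_l(\delta)$ is the power series $\delta g-\sum_a\delta(u_a(0))\,\partial_ag$ evaluated at $u-u(0)$. In particular $\eta_l(\delta)\in\F_l$. Sums and products obey the chain rule with no extra term. By induction, every term $u$ satisfies
\begin{equation}
\label{eq:chain}
\delta u=\nabla u\cdot\delta w+\sum_lb_{u,l}\,\eta_l(\delta),
\end{equation}
where the sum runs over the gates appearing no later than $u$, and the $b_{u,l}$ do not depend on $\delta$.

\emph{Step 2: every $\Phi_j$ is visible.} We use induction on $j$. For a gate of type (b), $\Phi_j=\cl(D)$. For a gate of type (c), choose inputs $u_1,\ldots,u_p$, with $p\le k$, whose differentials form a basis of $\Omega_j$. Let $v\in\Phi_j$ and write $dw_v=\sum_a\mu_a\,du_a$.

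Exterior differentiation gives $\sum_ad\mu_a\wedge du_a=0$. Contracting with any vector field $\xi$ that annihilates $\Omega_j$ gives $\sum_a(\xi\mu_a)\,du_a=0$, so $\xi\mu_a=0$. Hence $d\mu_a\in\Omega_j$. Since $\delta$ commutes with $d$,
\[
d\Big(\delta w_v-\sum_a\mu_a\,\delta u_a\Big)=\sum_a(\delta\mu_a\,du_a-\delta u_a\,d\mu_a)\in\Omega_j .
\]
In other words, $\delta w_v-\sum_a\mu_a\,\delta u_a\in\F_j$.

Put $c=e_v-\sum_a\mu_a\nabla u_a$, which lies in $\Dep(\mV)$. By \eqref{eq:chain}, $c\cdot\delta w\in\F_j+\sum_{l<j}b_l\F_l$ with coefficients $b_l$ that do not depend on $\delta$. Lemma \ref{lem:rigid} gives $c=\sum_{l\le j}c^{(l)}$ with $c^{(l)}\in\Dep(\Phi_l)$. The vectors $\nabla u_a$ are supported in $\mR$, and by induction so are the $c^{(l)}$ with $l<j$. Hence $c^{(j)}$ agrees with $e_v$ outside $\mR$.

Choose $A\subseteq\Phi_j\cap\mR$ whose differentials form a basis of the span of those of $\Phi_j\cap\mR$. Then $|A|\le p\le k$. If $v\notin\mR$, the relation $c^{(j)}$ shows that $v\in\cl(A)\subseteq\mR$, a contradiction. Thus $\Phi_j\subseteq\mR$, and $\Phi_j=\cl(A)$ is visible.

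\emph{Step 3: conclusion.} Since $F(w)=0$, we have $\nabla F\in\Dep(\mV)$, and \eqref{eq:chain} gives $\nabla F\cdot\delta w\in\sum_lb_{F,l}\F_l$. Lemma \ref{lem:rigid}, Step 2 and \eqref{eq:span} yield $\nabla F=\sum_{v\in\mK}a_vr_v$ with $a_v\in\F$. The $r_v$ are unitriangular with entries in $\K[[z]]$, so back substitution shows that $a_v\in\K[[z]]$.

\subsection{Proof of Corollary \ref{cor:mb}}

Work at a generic point. By Theorem \ref{thm:main}, all effects are identifiable exactly when $\mN=0$. If $M$ is a local Markov boundary of $v$, minimality gives a unique expansion $dw_v=\sum_{j\in M}\mu_j\,dx_j$, with every $\mu_j\ne0$. The vector $e_v-\sum_j\mu_je_j$ lies in $\Dep(\cl(M))$. For two distinct boundaries in $\mD$, the difference of these vectors is a nonzero element of $\mN$, by \eqref{eq:span}.

Conversely, suppose that no vertex has two such boundaries. Each $v\in\mR=\bigcup_{D\in\mD}\cl(D)$ then has exactly one, say $M_v$. Use its expansion to define $Je_v=\sum_{j\in M_v}\mu_je_j$. For $j\in\mS$ we have $M_j=\{j\}$, so $J$ is the identity on $\R^{\mS}$. Also $\Dep(D)=0$ for $D\in\mD$, since otherwise some $j\in D$ would have a second boundary inside $D\setminus\{j\}$. If $v\in\cl(D)$, then $M_v\subseteq D$. Thus $J$ maps $\Dep(\cl(D))$ into $\Dep(D)=0$. By \eqref{eq:span}, each $c\in\mN$ satisfies $c=Jc=0$.

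\subsection{Proof of Theorem \ref{thm:stable}}

The function $F=m-m'$ has a fixed architecture. Introduce indeterminates $\theta$ for the Taylor coefficients of positive order of the $f_v$, and indeterminates $\gamma$ for the value of $x$ and the Taylor coefficients of the gates. The derivatives $G_\alpha=\partial^\alpha(F\circ x)$ and the quantity $\beta=(\partial_iF)\circ x$ at a point are given by fixed polynomials in $\Q[\theta,\gamma]$.

Let $I$ be the ideal of $\Q(\theta)[\gamma]$ generated by all the $G_\alpha$, and let $P$ be a prime ideal containing $I$. The fraction field $\K$ of $\Q(\theta)[\gamma]/P$ contains $\Q(\theta)$. The images of $\theta$ and $\gamma$ therefore define a formal system and a formal network with $F(w)=0$. Take constant terms in Proposition \ref{prop:formal}. By \eqref{eq:crit} and Lemma \ref{lem:paths} for $\Gamma^*$, we get $\beta\in P$.

The radical of an ideal is the intersection of the primes containing it, so $\beta^n\in I$ for some $n$. Clearing denominators gives an identity
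\begin{equation}
\label{eq:cert}
\Delta(\theta)\,\beta^n=\sum_{|\alpha|\le r}P_\alpha(\theta,\gamma)\,G_\alpha ,
\end{equation}
with rational polynomials $P_\alpha$ and $\Delta\ne0$. Enlarge $r\ge1$ so that only Taylor coefficients of order at most $r$ occur. Identity \eqref{eq:cert} holds at every point $z$, for every choice of gates. Write $\Delta(z)$ for the value of $\Delta$ at $z$. It is nonzero at every generic point.

Our bounds control the $P_\alpha$, the $C^{r+1}(\bar U)$ norm of $F\circ x$, and the Lipschitz constant of $\beta$. The Gagliardo--Nirenberg inequality states that
\[
\|\varphi\|_{C^r(\bar U)}\le C\|\varphi\|_{L^2(U)}^{\tau}\|\varphi\|_{C^{r+1}(\bar U)}^{1-\tau},\qquad \tau=\frac{1}{r+1+d/2}.
\]
Together with \eqref{eq:cert} and the lower bound on the density, it gives $|\Delta|\,|\beta|^n\le C\|F\|^\tau$ on $\bar U$. For $0<\epsilon\le1$ put
\[
\nu(\epsilon)=\inf_{z\in\bar U}\ \max\{|\Delta(z')|:z'\in\bar U,\ |z'-z|\le\epsilon\}.
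\]
The generic points of $U$ contain a finite $\epsilon$-net of $\bar U$, so $\nu(\epsilon)>0$. Comparing $\beta(z)$ with its value at a maximizing $z'$ gives
\[
\sup_U|\beta|\le C\epsilon+C\{\|F\|^\tau/\nu(\epsilon)\}^{1/n}.
\]
The infimum over $\epsilon$ defines the required $\omega$.

If the $f_v$ are analytic, then $\Delta(z)$ is a nonzero analytic function. By compactness there is $q$ such that, at every $z\in\bar U$, its Taylor polynomial of degree $q$ has a coefficient bounded away from zero uniformly in $z$. By convexity, the points of $\bar U$ within distance $\epsilon$ of $z$ contain a ball of radius proportional to $\epsilon$. Equivalence of norms on polynomials of degree at most $q$ shows that the Taylor polynomial attains absolute value at least $\epsilon^q/C$ there, while the remainder is $O(\epsilon^{q+1})$. Hence $\nu(\epsilon)\ge\epsilon^q/C'$. For $0<\|F\|\le1$, taking $\epsilon=\|F\|^{\tau/(n+q)}$ gives $\kappa=\tau/(n+q)$. For $\|F\|>1$ the claim follows because $\beta$ is bounded.

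\subsection{Proof of Corollary \ref{cor:tv}}

Put $F=m-m'$. The function $F(X)\{Y-m'(X)\}$ is uniformly bounded. Its mean is $\|F\|^2$ under $\mathfrak p$ and zero under $\mathfrak p'$, so $\|F\|^2\le C\epsilon$. By Theorem \ref{thm:stable}, replacing $m$ by $m'$ in $s_i$ changes it by at most $C\omega(C\epsilon^{1/2})$. Replacing $\mathfrak p$ by $\mathfrak p'$ then changes it by at most $C\epsilon$.

\subsection{Proof of Proposition \ref{prop:weights}}

Use the notation of the proof of Theorem \ref{thm:stable} with $F=\sum_Dg_D(x_D)$. Now $\beta$ and each $G_\alpha$ are linear forms over $\Q(\theta)$ in finitely many Taylor coefficients of the $g_D$. By Proposition \ref{prop:formal} with $\K=\Q(\theta)$, every sequence of coefficients that annihilates all the $G_\alpha$ also annihilates $\beta$. These sequences form the full dual of the space of such linear forms, so $\beta$ is a finite linear combination of the $G_\alpha$. Thus \eqref{eq:cert} holds with $n=1$ and with $P_\alpha$ free of $\gamma$.

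On $U_1=\{z\in U:\Delta(z)\ne0\}$, the differential operator $L=\Delta^{-1}\sum_\alpha P_\alpha\partial^\alpha$ therefore satisfies $L(m\circ x)=(\partial_im)\circ x$ for all $m\in\mL(\mD)$. Let $L^*$ be its formal adjoint, and let $p$ be the density of $Z$. Integration by parts gives the result with $\psi(X)=E\{(L^*\chi)(Z)/p(Z)\mid X\}$.

\section*{References}
{\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{2pt}

Ax, J. (1971). On Schanuel's conjectures. \emph{Ann. of Math.} 93, 252--268.

Bj\"ork, J.-E. (1979). \emph{Rings of Differential Operators}. North-Holland.

Blaschke, W. \& Bol, G. (1938). \emph{Geometrie der Gewebe}. Springer.

Buja, A., Hastie, T. \& Tibshirani, R. (1989). Linear smoothers and additive models. \emph{Ann. Statist.} 17, 453--510.

Chen, Y. \& Darwiche, A. (2024). Identifying causal effects under functional dependencies. \emph{NeurIPS}.

Dong, K. \& Ma, T. (2023). First steps toward understanding the extrapolation of nonlinear models to unseen domains. \emph{ICLR}. arXiv:2211.11719.

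Huang, Y. \& Valtorta, M. (2006). Pearl's calculus of intervention is complete. \emph{UAI}.

Hwang, I., Choe, Y., Kwon, Y. \& Lee, S. (2024). On positivity condition for causal inference. \emph{ICML}.

Il Idrissi, M., Bousquet, N., Gamboa, F., Iooss, B. \& Loubes, J.-M. (2023). Hoeffding decomposition of black-box models with dependent inputs. arXiv:2310.06567.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114, 953--956.

Lang, S. (2002). \emph{Algebra}, revised 3rd edition. Springer.

Lindstr\"om, B. (1973). On the vector representations of induced matroids. \emph{Bull. London Math. Soc.} 5, 85--90.

Mason, J. H. (1972). On a class of matroids arising from paths in graphs. \emph{Proc. London Math. Soc.} 25, 55--74.

Pereira, J. V. \& Pirio, L. (2015). \emph{An Invitation to Web Geometry}. Springer.

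Shpitser, I. \& Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. \emph{AAAI}.

\v{S}ola, M., Shen, X. \& B\"uhlmann, P. (2026). Distributional extrapolation for interactions. arXiv:2608.19849.

Statnikov, A., Lytkin, N. I., Lemeire, J. \& Aliferis, C. F. (2013). Algorithms for discovery of multiple Markov boundaries. \emph{J. Mach. Learn. Res.} 14, 499--566.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Ann. Statist.} 22, 118--171.

Vitushkin, A. G. \& Henkin, G. M. (1967). Linear superpositions of functions. \emph{Russian Math. Surveys} 22, 77--125.

Wang, Y. \& Wang, L. (2020). Causal inference in degenerate systems: An impossibility result. \emph{AISTATS}. arXiv:1711.04466.
\par}

\end{document}
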